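\documentclass[10pt, onecolumn, conference]{IEEEtran}
\usepackage{amsmath, amsfonts, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Joint Communication and Channel Estimation at the Heisenberg Limit for Regular Entanglement-Assisted Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A message is sent over $n$ uses of a noisy finite-dimensional quantum channel with the help of shared entanglement. The receiver must decode it and also estimate a vector state that is constant over the block and unknown to both terminals. We treat regular channel families, namely those that are smooth and identifiable, whose Kraus span has constant dimension, and whose generators are independent modulo that span. For these, a mean-squared error of order $1/n^2$ is compatible with every rate below capacity. Its optimal coefficient is determined by single-letter formulas, both without feedback and with unlimited quantum feedback. With feedback, the coefficient is the prior average of a lowest Dirichlet eigenvalue, taken over slices of the set of input states that support the rate. At rate zero, the formulas give the exact Bayesian Heisenberg limits of parallel and of adaptive multiparameter estimation for such channels. A qubit example shows that these two limits can differ.
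\end{abstract}

\section{Introduction}
\label{sec:intro}

We study a receiver that has two tasks, decoding a message and measuring the channel that carried it. Zhang, Vedantam, and Mitra \cite{zvm} solved this problem for classical channels with a memoryless state known to neither terminal. They showed that the estimation task amounts to a cost constraint on the input distribution, and they left correlated states for future work. We take a state that stays fixed over the block, and we let the channel be quantum. Entangling the $n$ inputs can then lower the mean-squared error from order $1/n$ to order $1/n^2$, the Heisenberg limit. The question is how much of this precision survives when the same inputs carry data at a positive rate.

Quantum versions of the joint problem have been studied for memoryless states \cite{pereg}, for discrimination among finitely many states \cite{wang}, and for estimation at the $1/n$ scale \cite{joint26}. Communication alone is governed by the entanglement-assisted capacity \cite{bsst} and its compound versions \cite{bgw}.

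For estimation alone, the theory of noisy channels rests mainly on the quantum Fisher information. With one parameter, this grows as $n^2$ exactly when the generator lies outside the Kraus span, and its coefficient is known \cite{fi, zj}. The coefficient is the same for parallel and adaptive strategies \cite{kgad}. It does not give the attainable mean-squared error, which for a noiseless phase is larger by a factor $\pi^2$ \cite{gdwb}. With several parameters, conditions for Heisenberg scaling under Markovian noise are given in \cite{gzjd}. The exact error coefficients known to us concern noiseless channels with special structure: commuting generators, which lead to a Dirichlet problem \cite{gd1, gd2}, or a group symmetry \cite{gd2, hayashi06}. To our knowledge, the formulas below are therefore new even at rate zero.

The tradeoff arises as follows. Heisenberg precision needs a superposition of inputs with widely different single-letter states $\rho$. Two effects limit the usable spread. Every branch of the superposition must carry the whole message, so every $\rho$ must support the rate. Also, only branches that look alike to the environment can interfere. We prove that these are the only limits. The estimation cost is then a conditional Fisher information of the distribution of $\rho$.

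Section \ref{sec:model} sets up the model. Section \ref{sec:formulation} states and proves the main theorem, and Section \ref{sec:example} evaluates it for three qubit channels. Section \ref{sec:issue} comments on the assumptions, and Section \ref{sec:conclusion} concludes.

\section{Channel Model}
\label{sec:model}

The channel state $\theta \in \mathbb{R}^k$ is drawn once, from a probability density $w$ with compact support $\Theta$. The input $A$, the output $B$, and the environment $E$ are finite-dimensional. The channel and its complement are
\[
\cN_\theta(\rho) = \Tr_E V_\theta \rho V_\theta^\dagger, \qquad \cN^c_\theta(\rho) = \Tr_B V_\theta \rho V_\theta^\dagger ,
\]
where the isometry $V_\theta: A \to B \otimes E$ is twice continuously differentiable on a neighborhood of $\Theta$. The {\it generators} and the {\it Kraus span} are
\[
H_{\theta, a} = -i V_\theta^\dagger \frac{\partial V_\theta}{\partial \theta_a}, \quad a = 1, \ldots, k, \qquad
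\cK_\theta = \{V_\theta^\dagger (\mathbf{1} \otimes t) V_\theta : t \in \mathrm{Herm}(E)\}.
\]
These are Hermitian operators on $A$, and $\cK_\theta$ contains the identity.

\begin{defn}(Regular family)
\label{defn:regular}
The family is regular if
(a) $\|\cN_\theta - \cN_{\theta'}\| \geq c\,|\theta - \theta'|$ on $\Theta$ for some $c > 0$;
(b) $\dim \cK_\theta$ is constant on $\Theta$; and
(c) for every $\theta \in \Theta$, the operators $H_{\theta,1}, \ldots, H_{\theta,k}$ are linearly independent modulo $\cK_\theta$.
\end{defn}

\begin{defn}(Protocol)
A length-$n$ protocol of rate $R$ conveys a message $M$ that is uniform on $\{1, \ldots, \lceil e^{nR} \rceil\}$ and independent of $\theta$. The terminals start with any finite-dimensional entangled state independent of $(M, \theta)$. They use $\cN_\theta$ $n$ times and may apply arbitrary local operations. At the end the receiver measures its systems and declares $\hat{M}$ and $\hat{\theta}$. In a {\it feedback} protocol the receiver may also send any finite-dimensional quantum system to the transmitter, noiselessly, before each channel use. In a {\it one-way} protocol it sends nothing.
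\end{defn}

\begin{defn}(Distortion at rate $R$)
$D(R)$ is the infimum of the numbers $D$ for which some sequence of one-way protocols of rate $R$ satisfies
\begin{equation}
\label{eqn:ach}
\Pr[\hat{M} \neq M] \to 0, \qquad \limsup_{n \to \infty} n^2\, \mathbf{E} |\hat{\theta} - \theta|^2 \leq D .
\end{equation}
Both quantities are averaged over $M$ and $\theta$. $D_{\rm fb}(R)$ is defined likewise for feedback protocols.
\end{defn}

Logarithms are natural, and $S(\cdot)$ is the von Neumann entropy. The mutual information
\[
I_\theta(\rho) = S(\rho) + S(\cN_\theta(\rho)) - S(\cN^c_\theta(\rho))
\]
is concave in the density matrix $\rho$ and jointly continuous. We put
\[
C = \max_\rho \min_{\theta \in \Theta} I_\theta(\rho), \qquad C_{\rm fb} = \min_{\theta \in \Theta} \max_\rho I_\theta(\rho),
\]
which are the compound capacities without and with feedback \cite{bgw}.

{\it Remark}: $D(R)$ plays the role of the inverse of the capacity-distortion function of \cite{zvm}, with distortion measured on the scale $1/n^2$. At $R = 0$, one-way and feedback protocols are the parallel and the adaptive strategies of quantum metrology. The prior does not shrink with $n$, and the estimator need not be unbiased.

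\section{A Constrained Channel Coding Formulation}
\label{sec:formulation}

We first define the estimation cost. To an input state $\rho$ we attach the mean values of the generators and the state of the environment:
\[
L_\theta(\rho) = (e, \sigma), \qquad e = (\Tr \rho H_{\theta,a})_{a = 1}^k, \qquad \sigma = \cN^c_\theta(\rho).
\]
For a finite measure $\nu$ on $\mathbb{R}^k \times \mathrm{Herm}(E)$, let
\begin{equation}
\label{eqn:J}
J(\nu) = \sup_b \int \left( \dv_e b - |b|^2 \right) d\nu ,
\end{equation}
where $b(e, \sigma)$ ranges over smooth, compactly supported, $\mathbb{R}^k$-valued functions. By (\ref{eqn:J}), $J$ is convex, homogeneous of degree one, and weakly lower semicontinuous. Convolution with a probability measure does not increase it, and dilation by a factor $c$ divides it by $c^2$.

If $\nu = \nu_\sigma(de)\, \nu_0(d\sigma)$, then
\begin{equation}
\label{eqn:fisher}
J(\nu) = \iint |\nabla F_\sigma(e)|^2 \, de \, \nu_0(d\sigma)
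\end{equation}
when almost every $\nu_\sigma$ has a density $F_\sigma^2$ with $F_\sigma \geq 0$ in the Sobolev space $H^1(\mathbb{R}^k)$. Otherwise $J(\nu) = \infty$. This is the usual variational description of Fisher information, divided by four; cf. \cite{huber}. Indeed, by the Riesz theorem, $J(\nu)$ is finite exactly when $\int \dv_e b \, d\nu = -\int b \cdot g \, d\nu$ for some $g \in L^2(\nu)$ and all $b$, and then $J(\nu) = \|g\|^2/4$. Product test functions show that this condition means $\nabla \nu_\sigma = g \nu_\sigma$ for almost every $\sigma$.

The {\it estimation cost} of a probability distribution $P$ on input density matrices is
\begin{equation}
d^\ast_\theta(P) = J(P \circ L_\theta^{-1}).
\end{equation}
The inputs that support rate $R$, and their slices, are the compact convex sets
\begin{gather*}
\cA_\theta(R) = \{\rho : I_\theta(\rho) \geq R\}, \qquad \cA(R) = \bigcap_{\theta \in \Theta} \cA_\theta(R), \\
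\Omega_\theta(\sigma, R) = \{e \in \mathbb{R}^k : (e, \sigma) \in L_\theta(\cA_\theta(R))\}.
\end{gather*}
We write $\lambda_1(\Omega)$ for the lowest Dirichlet eigenvalue of $-\nabla^2$ on the interior of $\Omega$, with $\lambda_1 = \infty$ if the interior is empty.

\begin{thm}
\label{thm:main}
Let the channel family be regular. For $0 \leq R < C$,
\begin{equation}
\label{eqn:oneway}
D(R) = \min_{P \text{ on } \cA(R)} \int w(\theta)\, d^\ast_\theta(P) \, d\theta .
\end{equation}
For $0 \leq R < C_{\rm fb}$,
\begin{equation}
\label{eqn:fb}
D_{\rm fb}(R) = \int w(\theta) \min_{P \text{ on } \cA_\theta(R)} d^\ast_\theta(P) \, d\theta
= \int w(\theta) \inf_\sigma \lambda_1\big(\Omega_\theta(\sigma, R)\big) \, d\theta .
\end{equation}
Both values are finite. For any $\epsilon > 0$, the distortion $D_{\rm fb}(R) + \epsilon$ is achievable with a single classical feedback message whose length does not depend on $n$.
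\end{thm}

{\it Remark}: For $k = 1$ the slices are intervals, and the infimum in (\ref{eqn:fb}) equals $\pi^2/\Delta_\theta(R)^2$, where
\begin{equation}
\label{eqn:scalar}
\Delta_\theta(R) = \max \left\{ \Tr (\rho_1 - \rho_0) H_\theta : \cN^c_\theta(\rho_0) = \cN^c_\theta(\rho_1), \; I_\theta(\rho_0) \geq R, \; I_\theta(\rho_1) \geq R \right\}.
\end{equation}

The proof uses five lemmas. The first three give the converse and do not need regularity. For them we purify the protocol. We may assume that $\hat{\theta}$ takes finitely many values, since projecting it onto the convex hull of $\Theta$ and rounding it to precision $n^{-2}$ preserves (\ref{eqn:ach}). The final state is then a unit vector $\psi_\theta$, whose registers include $M$, $\hat{M}$, $\hat{\theta}$, and the $n$ environments. Let $\Pi$ project onto $\hat{M} = M$. For any matrix $G$ on $A$, let $\psi_\theta[G]$ be the vector obtained on replacing every use of $V_\theta$ by $V_\theta e^{G/n}$. It is an entire function of $G$, and $\|\psi_\theta[G]\| \leq e^{\|G\|}$.

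For $s \in \mathbb{R}^k$ and $t \in \mathrm{Herm}(E)$, put
\[
G_\theta(s, t) = \sum_a s_a H_{\theta,a} + V_\theta^\dagger (\mathbf{1} \otimes t) V_\theta .
\]
Then $\Tr \rho\, G_\theta(s, t) = s \cdot e + \Tr t\sigma$, where $(e, \sigma) = L_\theta(\rho)$.

\begin{lem}
\label{lem:linear}
For fixed $(s, t)$, uniformly in $\theta \in \Theta$ and in the protocol,
\[
\big\| (e^{it/n})^{\otimes n} \psi_{\theta + s/n} - \psi_\theta[iG_\theta(s, t)] \big\| = O(n^{-1/2}).
\]
\end{lem}
{\it Proof}: The two vectors result from running the same protocol with the isometries $U = (\mathbf{1} \otimes e^{it/n}) V_{\theta + s/n}$ and $W = V_\theta e^{iG_\theta(s,t)/n}$. Taylor's theorem gives $W^\dagger U = \mathbf{1} + O(n^{-2})$. Each channel use therefore changes the inner product of the two runs by $O(n^{-2})$, and all other steps preserve it. The final inner product is $1 + O(1/n)$. {\bf Q.E.D.}

The next lemma shows how reliable communication restricts the inputs. Its proof applies the replacer-channel comparison of \cite{cmw} to an exponentially tilted channel, with a substitution taken from the chain rule of \cite{dfr}.

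\begin{lem}
\label{lem:rate}
Fix $\theta$ and $R < \max_\rho I_\theta(\rho)$. For any sequence of feedback protocols of rate $R$ whose error probability at this $\theta$ tends to zero, and any Hermitian $G$,
\[
\limsup_{n \to \infty} |\langle \psi_\theta, \psi_\theta[G] \rangle| \leq e^{g}, \qquad g = \max_{\rho \in \cA_\theta(R)} \Tr \rho G .
\]
\end{lem}
{\it Proof}: We drop the subscript $\theta$. For a state $\tau > 0$ on $B$, let
\[
I(\rho, \tau) = S(\rho) - S(\cN^c(\rho)) - \Tr \cN(\rho) \log \tau .
\]
The first two terms form the conditional entropy $S(B|E)$, so $I(\rho, \tau)$ is concave in $\rho$. It is convex in $\tau$, and its infimum over $\tau$ is $I(\rho)$. Given $\epsilon > 0$, Lagrange duality and the minimax theorem provide $\beta > 0$ and $\tau > 0$ such that
\begin{equation}
\label{eqn:dual}
\Tr \rho G + \beta \big(I(\rho, \tau) - R\big) \leq g + \epsilon \quad \text{for all } \rho .
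\end{equation}
For large $n$, put $\gamma = 2\beta/n$, $\alpha = 1/(1 - \gamma)$, and $\cM(X) = \cN(e^{G/n} X e^{G/n})$. Let
\[
Z(\omega \| \zeta) = \| \zeta^{-\gamma/2} \omega\, \zeta^{-\gamma/2} \|_\alpha ,
\]
with the Schatten norm and with inverses taken on supports. By data processing for the sandwiched R\'enyi divergence \cite{beigi}, $Z$ does not increase when one quantum channel is applied to both arguments.

We compare two runs of the protocol, with the environments traced out. The run $\omega$ uses $\cM$ in place of $\cN$. The run $\zeta$ discards each channel input and delivers $\tau$. Initially $Z = 1$. Since $\tau > 0$, the support of $\omega$ always lies in that of $\zeta$.

Consider one channel use, and let $T$ denote all systems other than its input. Before the use, $Z$ is at least $Z(\omega_T \| \zeta_T)$. After it, $Z$ equals $r(X) Z(\omega_T \| \zeta_T)$, where
\[
X = \zeta_T^{-\gamma/2} \omega_{TA}\, \zeta_T^{-\gamma/2}, \qquad
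r(X) = \frac{\| \tau^{-\gamma/2} \cM(X) \tau^{-\gamma/2} \|_\alpha}{\|X_T\|_\alpha} .
\]
It suffices to bound $r$ on operators of rank one. To see this, normalize $\|X_T\|_\alpha = 1$ and define the state $\eta = X_T^{(\alpha - 1)/2} X X_T^{(\alpha - 1)/2}$. Then $r(X) = Z(\cM(\eta) \| \eta_T \otimes \tau)$. By data processing, this does not decrease if $T$ is enlarged so as to purify $\eta$. Reversing the substitution then gives an $X$ of rank one.

So let $X$ be a pure state with marginal $\rho$ on $A$. We may take $\dim T = \dim A$. For $Y \geq 0$ we have $\log \|Y\|_\alpha = \log \Tr Y - \gamma S_\alpha(Y/\Tr Y)$, and in fixed dimension the R\'enyi entropy $S_\alpha$ tends to $S$ uniformly. Moreover,
\[
\Tr \tau^{-\gamma} \cM(X) = 1 + \tfrac{2}{n} \Tr \rho G - \gamma \Tr \cN(\rho) \log \tau + O(n^{-2}).
\]
Since $S(X_T) = S(\rho)$ and $S(\cN(X)) = S(\cN^c(\rho))$, we obtain, uniformly in $\rho$,
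\[
\log r(X) = \tfrac{2}{n} \big[ \Tr \rho G + \beta I(\rho, \tau) + o(1) \big].
\]
By (\ref{eqn:dual}), the final value of $Z$ is at most $\exp(2g + 2\epsilon + 2\beta R + o(1))$.

Now test whether $\hat{M} = M$. In the run $\omega$ this event has weight $p = \|\Pi \psi[G]\|^2$. In the run $\zeta$ the receiver is independent of $M$, so the event has probability $q \leq e^{-nR}$. Data processing gives $Z \geq p q^{-\gamma} \geq p\, e^{2\beta R}$. Hence $\|\Pi \psi[G]\| \leq e^{g + \epsilon + o(1)}$. The lemma follows because $\|\psi - \Pi\psi\| \to 0$. {\bf Q.E.D.}

The estimation error is bounded by an uncertainty relation. Fourier transformation in the parameter is used for noiseless channels in \cite{gdwb, gd1}. Here we also transform in the freedom to rotate the environment, the same freedom over which the Fisher information bounds of \cite{fi} are minimized.

\begin{lem}
\label{lem:fourier}
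Suppose that a sequence of protocols satisfies (\ref{eqn:ach}) with $D < \infty$. Then there are a subsequence and, for each dyadic cube $Q \subset \mathbb{R}^k$, a measure $\nu_Q$ of mass $w(Q) = \int_Q w$, such that
\begin{equation}
\label{eqn:char}
\int e^{i(s \cdot e + \Tr t\sigma)} d\nu_Q = \lim_n \int_Q w(\theta) \langle \psi_\theta, \psi_\theta[iG_\theta(s, t)] \rangle \, d\theta \quad \text{for all } s, t.
\end{equation}
Moreover, $\sum_Q J(\nu_Q) \leq D$, where the sum runs over the cubes of any one side length.
\end{lem}
{\it Proof}: Let $\chi_n$ be the indicator of the ball of radius $n^{-1/2}$ in $\mathrm{Herm}(E)$, normalized in $L^2$. Define
\[
\Phi(\theta, h) = \sqrt{w(\theta)}\, 1_Q(\theta)\, \chi_n(h)\, (e^{ih})^{\otimes n} \psi_\theta .
\]
Let $\hat{\Phi}(e, \sigma)$ be its unitary Fourier transform, with kernel proportional to $e^{-in(\theta \cdot e + \Tr h\sigma)}$. Let $\nu_n$ have density $\|\hat{\Phi}\|^2$.

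Regard $\hat{\theta}_a$ as a self-adjoint operator, which commutes with $(e^{ih})^{\otimes n}$. The transform of $n(\hat{\theta}_a - \theta_a)\Phi$ is $\Xi_a = (n\hat{\theta}_a - i\,\partial/\partial e_a)\hat{\Phi}$. Since $\langle \hat{\Phi}, \hat{\theta}_a \hat{\Phi} \rangle$ is real,
\[
\frac{\partial}{\partial e_a} \|\hat{\Phi}\|^2 = 2\, \mathrm{Re} \langle \hat{\Phi}, i\Xi_a \rangle .
\]
Integrate by parts in (\ref{eqn:J}) and use $2|b_a| \|\hat{\Phi}\| \|\Xi_a\| - b_a^2 \|\hat{\Phi}\|^2 \leq \|\Xi_a\|^2$. With Plancherel's theorem, this gives
\begin{equation}
\label{eqn:uncertainty}
J(\nu_n) \leq \sum_a \int \|\Xi_a\|^2 = n^2\, \mathbf{E} \big[ |\hat{\theta} - \theta|^2\, 1_Q(\theta) \big].
\end{equation}

The characteristic function of $\nu_n$ at $(s, t)$ is $\iint \langle \Phi(\theta, h), \Phi(\theta + s/n, h + t/n) \rangle \, d\theta\, dh$. These shifts change $\sqrt{w}\, 1_Q$ and $\chi_n$ by $o(1)$ in $L^2$. On the support of $\chi_n$ we have $e^{-ih} e^{i(h + t/n)} = e^{it/n} + O(n^{-3/2})$. By Lemma \ref{lem:linear}, the characteristic function therefore differs by $o(1)$ from the integral on the right of (\ref{eqn:char}).

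That integral is Lipschitz in $(s, t)$ uniformly in $n$, because $\|\psi_\theta[iG] - \psi_\theta[iG']\| \leq \|G - G'\|$ for Hermitian $G$ and $G'$. The Arzel\`a--Ascoli theorem, L\'evy's continuity theorem, and a diagonal argument give weak limits $\nu_Q$ for all $Q$. The last claim follows from (\ref{eqn:uncertainty}) and lower semicontinuity. {\bf Q.E.D.}

For achievability, the message is encoded in the order in which the transmitter sends its shares of an entangled probe. Encoding by a group action is studied in \cite{kptz}, and the test below is modeled on the universal decoder of \cite{hayashi09}. We write $A'$ for a copy of $A$ held by the receiver.

\begin{lem}
\label{lem:code}
Let $\Upsilon$ be any mixture of states $\omega_{A'B}^{\otimes m}$ with $I(A'; B)_\omega \geq R + \delta$, where $\delta > 0$. For large $m$, there are $\lceil e^{mR} \rceil$ permutations of the systems $B^m$ whose actions on $\Upsilon$ can be distinguished with average error at most $e^{-cm}$. The constant $c > 0$ and the threshold for $m$ do not depend on the mixture.
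\end{lem}
{\it Proof}: For a Young diagram $\lambda$ with $m$ boxes, let $P_\lambda$ be the isotypic projector of the permutation action, and let $d_\lambda$ be the dimension of the irreducible representation. Let $S_\lambda$ be the Shannon entropy of $\lambda/m$. We use two standard facts for fixed local dimension \cite{kw, cm}. First, $d_\lambda$ and $\Tr P_\lambda$ equal $e^{mS_\lambda}$ up to polynomial factors. Second, when $\{P_\lambda\}$ is measured on $\rho^{\otimes m}$, the outcome $\lambda/m$ lies within any fixed distance of the spectrum of $\rho$, except with a probability that is exponentially small uniformly in $\rho$.

The projectors $P_\lambda^{A'}$, $P_\mu^{B}$, and $P_\kappa^{A'B}$ commute. Let $\Gamma$ be the sum of their products over all triples with $S_\lambda + S_\mu - S_\kappa \geq R + \delta/2$. By the second fact, $\Tr (\mathbf{1} - \Gamma)\Upsilon$ is exponentially small.

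Let $\bar{\Upsilon}$ be the average of $\Upsilon$ over all permutations of $B^m$. It is invariant under separate permutations of $A'^m$ and $B^m$. By Schur's lemma it commutes with $P_\lambda^{A'} P_\mu^B$ and is at most $1/(d_\lambda d_\mu)$ on the range of that projector. Summing over the triples in $\Gamma$,
\[
\Tr \Gamma \bar{\Upsilon} \leq \sum \frac{\Tr P_\kappa^{A'B}}{d_\lambda d_\mu} \leq \mathrm{poly}(m)\, e^{-m(R + \delta/2)} .
\]
Draw the permutations independently and uniformly, and use the square-root measurement built from the permuted copies of $\Gamma$. By the Hayashi--Nagaoka inequality \cite{hn}, the mean error is at most $2 \Tr (\mathbf{1} - \Gamma)\Upsilon + 4 e^{mR} \Tr \Gamma \bar{\Upsilon}$. {\bf Q.E.D.}

A {\it profile} is a smooth function $f \geq 0$ on the affine space of unit-trace Hermitian matrices on $A$, with $\int f^2 = 1$ and with compact support among the positive definite ones. We identify $f^2$ with the distribution of that density. Let $|\phi_\rho\rangle = \sum_j \sqrt{\rho}\, |j\rangle \otimes |j\rangle$ be the standard purification of $\rho$. The {\it probe} of length $m$ is
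\begin{equation}
\label{eqn:probe}
\int f(\rho)\, |\phi_\rho\rangle_{AA'}^{\otimes m} \otimes |\rho\rangle \, d\rho ,
\end{equation}
where $|\rho\rangle$ is a position label in an $L^2$ register. The receiver holds this register and $A'^m$. Its share has finite-dimensional support, so the probe is an allowed shared state.

\begin{lem}
\label{lem:probe}
Let the family be regular and let $f$ be a profile. Then $d^\ast_\theta(f^2)$ is finite and continuous on $\Theta$. For each $\theta_0 \in \Theta$, the receiver has a measurement with outcome $p \in \mathbb{R}^k$ and the following property. For every $\theta = \theta_0 + u \in \Theta$, the purified output of the probe lies within $O(\sqrt{m}\, |u|)$ of a unit vector for which
\[
\mathbf{E} |p - mu|^2 = d^\ast_{\theta_0}(f^2).
\]
The implied constant depends only on the channel family.
\end{lem}
{\it Proof}: By Definition \ref{defn:regular}(c), $e$ can be varied freely while $\sigma$ is held fixed. So we can complete $(e, \sigma)$ to affine coordinates $(e, \sigma, y)$ for $\rho$. By (b), we can do so continuously in $\theta$, locally. We absorb the constant Jacobian into $f$ and put $F(e, \sigma) = (\int f^2 dy)^{1/2}$. By (\ref{eqn:fisher}), $d^\ast_\theta(f^2) = \iint |\nabla_e F|^2$, where
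\[
|\nabla_e F|^2 = \frac{|\int f\, \nabla_e f \, dy|^2}{\int f^2 dy} \leq \int |\nabla_e f|^2 dy .
\]
The right side vanishes wherever $F$ does, since $f \geq 0$. So the integrand, set to zero at those points, is jointly continuous in $(\theta, e, \sigma)$ and compactly supported. This proves the first claim.

Now use the coordinates at $\theta_0$. We have
\[
\langle V_{\theta_0} \phi_\rho, V_\theta \phi_\rho \rangle = \Tr \rho V_{\theta_0}^\dagger V_\theta = e^{iu \cdot e} \big(1 + O(|u|^2)\big).
\]
Since $|z^m - 1| \leq m|z - 1|$ for $|z| \leq 1$, the output lies within $O(\sqrt{m}\,|u|)$ of
\[
\int f(\rho)\, e^{imu \cdot e}\, |V_{\theta_0} \phi_\rho\rangle^{\otimes m} \otimes |e, \sigma, y\rangle \, d\rho .
\]
The vector $V_{\theta_0} \phi_\rho$ purifies the state $\sigma$ of $E$. Controlled on $\rho$, the receiver applies to each copy of $A'B$ an isometry that takes this vector to the standard purification $\phi_\sigma$. Controlled on $(e, \sigma)$, it then rotates the unit vector $f(e, \sigma, \cdot)/F(e, \sigma)$ of $L^2(dy)$ to a fixed one. What remains is
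\[
\iint F(e, \sigma)\, e^{imu \cdot e}\, |\phi_\sigma\rangle^{\otimes m} \otimes |e, \sigma\rangle \, de \, d\sigma .
\]
The receiver measures the momentum $p = -i\nabla_e$. Because $\phi_\sigma$ does not depend on $e$, the second moment of $p - mu$ is $\iint |\nabla_e F|^2$. {\bf Q.E.D.}

{\it Proof of Theorem \ref{thm:main}}: The minima over $P$ exist by compactness and lower semicontinuity, with Fatou's lemma in the case of (\ref{eqn:oneway}). Every distribution on $L_\theta(\cA_\theta(R))$ is the image of a distribution on $\cA_\theta(R)$. In (\ref{eqn:fisher}), each $F_\sigma$ vanishes outside the convex set $\Omega_\theta(\sigma, R)$, so it contributes at least the lowest eigenvalue of that set. Equality holds for a single $\sigma$ with the corresponding eigenfunction. This proves the second equality in (\ref{eqn:fb}).

{\it Converse with feedback.} Suppose that (\ref{eqn:ach}) holds with $D < \infty$. Pass to a subsequence along which the error probability tends to zero for $w$-almost every $\theta$, and apply Lemma \ref{lem:fourier}. For fixed $(s, t)$, the entire functions
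\[
z \mapsto \int_Q w(\theta) \langle \psi_\theta, \psi_\theta[z G_\theta(s, t)] \rangle \, d\theta
\]
are locally bounded uniformly in $n$, and they converge on the imaginary axis. By Vitali's theorem they converge everywhere to an entire function. When a characteristic function has an entire extension, that extension gives the exponential moments. So Lemma \ref{lem:rate} and the reverse Fatou lemma yield, for all real $z > 0$,
\[
\int e^{z(s \cdot e + \Tr t\sigma)} d\nu_Q \leq \int_Q w(\theta) \exp\Big( z \max_{\rho \in \cA_\theta(R)} \Tr \rho\, G_\theta(s, t) \Big) d\theta .
\]
Let $z \to \infty$ and vary $(s, t)$. It follows that $\nu_Q$ is supported in the closed convex hull of the sets $L_\theta(\cA_\theta(R))$, $\theta \in Q \cap \Theta$.

Let $Q_j(\theta)$ be the dyadic cube of side $2^{-j}$ that contains $\theta$. For $w$-almost every $\theta$ we can define $\nu_{j, \theta} = \nu_{Q_j(\theta)}/w(Q_j(\theta))$. By Lemma \ref{lem:fourier} and Fatou's lemma,
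\begin{equation}
\label{eqn:fatou}
D \geq \int w(\theta) \liminf_{j \to \infty} J(\nu_{j, \theta}) \, d\theta .
\end{equation}
By continuity of $I_\theta$ and $L_\theta$, the convex hulls above eventually lie in any given neighborhood of the convex set $L_\theta(\cA_\theta(R))$. Every limit point of $\nu_{j, \theta}$ is therefore a distribution on that set. Lower semicontinuity turns (\ref{eqn:fatou}) into the lower bound in (\ref{eqn:fb}).

{\it Converse without feedback.} We continue with the same notation. The state $\varrho_n$ of the $n$ inputs, averaged over messages, now does not depend on $\theta$, and
\[
\langle \psi_\theta, \psi_\theta[G] \rangle = \Tr \varrho_n (e^{G/n})^{\otimes n} = \sum_{l = 0}^n \binom{n}{l} \Tr \varrho_n^{(l)} (e^{G/n} - \mathbf{1})^{\otimes l}.
\]
Here $\varrho_n^{(l)}$ is the $l$-system marginal of the symmetrization of $\varrho_n$. Along a further subsequence all these marginals converge. By the quantum de Finetti theorem \cite{hm}, the limits are $\int \rho^{\otimes l} dP$ for one distribution $P$. Dominated convergence gives
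\begin{equation}
\label{eqn:definetti}
\langle \psi_\theta, \psi_\theta[G] \rangle \to \int e^{\Tr \rho G} \, dP(\rho) \quad \text{for every matrix } G .
\end{equation}
Applying Lemma \ref{lem:rate} to large multiples of each Hermitian $G$ shows that $P$ is supported in $\cA_\theta(R)$ for $w$-almost every $\theta$. Such $\theta$ are dense in $\Theta$, so $P$ is supported in $\cA(R)$. By (\ref{eqn:char}) and (\ref{eqn:definetti}), $\nu_Q = \int_Q w(\theta)\, P \circ L_\theta^{-1} d\theta$. Hence $\nu_{j, \theta} \to P \circ L_\theta^{-1}$ weakly, and (\ref{eqn:fatou}) gives the lower bound in (\ref{eqn:oneway}).

{\it Reduction to profiles.} For $R < C$, the set
\[
\mathcal{O} = \{\rho > 0 : I_\theta(\rho) > R \text{ for all } \theta \in \Theta\}
\]
is open and nonempty. Let $\rho \sim P$ on $\cA(R)$, and let $\xi$ be independent of $\rho$ with a smooth density compactly supported in $\mathcal{O}$. By concavity of $I_\theta$, the matrix $(1 - \epsilon)\rho + \epsilon \xi$ has a smooth density $q$ compactly supported in $\mathcal{O}$. The properties of $J$ give $d^\ast_\theta(q) \leq (1 - \epsilon)^{-2} d^\ast_\theta(P)$.

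Take a profile $f_0$ supported in $\mathcal{O}$ and positive on the support of $q$. Then $f = ((1 - \epsilon')q + \epsilon' f_0^2)^{1/2}$ is smooth, and so is a profile. By convexity, $d^\ast_\theta(f^2) \leq d^\ast_\theta(q) + \epsilon' d^\ast_\theta(f_0^2)$, and the last cost is bounded by Lemma \ref{lem:probe}. Thus the minimum in (\ref{eqn:oneway}) is finite and is approached by profiles supported in $\mathcal{O}$. The same argument applies to each pointwise minimum in (\ref{eqn:fb}).

{\it Achievability without feedback.} Fix a profile $f$ supported in $\mathcal{O}$. The block is split into three parts. No input depends on any measurement outcome.

The first $\lceil n^{0.9} \rceil$ uses carry halves of maximally entangled pairs. By state tomography, Hoeffding's inequality, and Definition \ref{defn:regular}(a), the receiver finds a point $\theta_1 \in \Theta$ within $n^{-0.42}$ of $\theta$. The failure probability is $O(e^{-cn^{0.06}})$.

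The second part carries $\lceil n^{0.1} \rceil$ independent probes of length $m_1 = \lceil n^{0.8} \rceil$. Each is measured as in Lemma \ref{lem:probe}, with base point $\theta_1$. Since $\sqrt{m_1}\, n^{-0.42} \to 0$, Chebyshev's inequality shows that each estimate $\theta_1 + p/m_1$ has error $O(1/m_1)$ with probability at least $3/4$. The receiver takes the coordinatewise median and moves it to the nearest point $\theta_0$ of a finite $1/n$-net of $\Theta$. Then
\begin{equation}
\label{eqn:coarse}
|\theta_0 - \theta| \leq \delta_n := n^{-0.78},
\end{equation}
except with a probability that vanishes faster than any power of $n$. The final estimate will be bounded, so this exception does not affect (\ref{eqn:ach}).

The last part carries one probe of length $m = n - o(n)$. The transmitter permutes its $m$ systems according to the message and sends them. This has the same effect as permuting the outputs. With the label register ignored, the unpermuted output is a mixture of states $\cN_\theta(\phi_\rho)^{\otimes m}$. Their mutual informations $I_\theta(\rho)$ exceed $R$ by a fixed margin. Lemma \ref{lem:code}, applied at a rate slightly above $R$, provides $\lceil e^{nR} \rceil$ permutations that can be decoded with exponentially small error.

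The receiver decodes and undoes the permutation. By the gentle measurement lemma \cite{winter}, it then holds the output of the unpermuted probe, up to an exponentially small mean trace distance. It measures as in Lemma \ref{lem:probe} with base point $\theta_0$. The estimate $\hat{\theta}$ is the projection of $\theta_0 + p/m$ onto the ball of radius $\delta_n$ about $\theta_0$. Under (\ref{eqn:coarse}), this projection does not increase the error, and it bounds the error by $2\delta_n$. The root-mean-square error is a seminorm of the purified state. So for the undisturbed probe, given $\theta$ and $\theta_0$,
\begin{equation}
\label{eqn:final}
m \big( \mathbf{E} |\hat{\theta} - \theta|^2 \big)^{1/2} \leq d^\ast_{\theta_0}(f^2)^{1/2} + O(m^{3/2} \delta_n^2) = d^\ast_{\theta_0}(f^2)^{1/2} + o(1).
\end{equation}
By continuity of the cost, the distortion $\int w(\theta) d^\ast_\theta(f^2) d\theta$ is achieved. This proves (\ref{eqn:oneway}).

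{\it Achievability with feedback.} For a profile $f$ and $\delta > 0$, define $v_{f, \delta}(\theta) = d^\ast_\theta(f^2)$ if $I_\theta > R + \delta$ on the support of $f$, and $v_{f, \delta}(\theta) = \infty$ otherwise. These functions are upper semicontinuous on $\Theta$. By the reduction to profiles, their infimum is the pointwise minimum in (\ref{eqn:fb}). By Lindel\"of's theorem, some sequence $(f_j, \delta^{(j)})$ has the same infimum. Put $v_N = \min_{j \leq N} v_{f_j, \delta^{(j)}}$. Since $R < C_{\rm fb}$ and $\Theta$ is compact, $v_N$ is bounded for large $N$. Hence $\int w\, v_N$ decreases to the right side of (\ref{eqn:fb}), which is finite.

Fix such an $N$, and run the first two parts with any profile. The receiver feeds back an index $j \leq N$ that attains $v_N(\theta_0)$. The terminals, having shared all $N$ probes in advance, use the one with profile $f_j$. Under (\ref{eqn:coarse}) and for large $n$, we have $I_\theta \geq R + \delta^{(j)}/2$ on the support of $f_j$. So Lemma \ref{lem:code} applies to the mixture conditioned on $j$ and on (\ref{eqn:coarse}). By (\ref{eqn:final}) and upper semicontinuity, the distortion is at most $\limsup_n \mathbf{E}\, v_N(\theta_0) \leq \int w\, v_N$. Taking $N$ large proves (\ref{eqn:fb}) and the last claim. {\bf Q.E.D.}

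{\it Discussion}:

(1) As in \cite{zvm}, it is asymptotically optimal to decode first and then treat the whole transmission as training. Here this depends on the encoder, which commutes with every $\rho^{\otimes m}$ and so leaves no record at the transmitter of the branch of (\ref{eqn:probe}).

(2) The classical estimation cost is an average of per-letter costs, and some deterministic input minimizes it. The cost $d^\ast_\theta$ is convex, and it is infinite for every point mass. The rate, in turn, is set by the worst input state in the support of $P$.

(3) Feedback only moves the minimization inside the integral. Coherent adaptive control gains nothing, at order $1/n^2$, over telling the transmitter roughly where $\theta$ lies.

\section{Illustrative Examples}
\label{sec:example}

In this section the input is a qubit, $X, Y, Z$ are the Pauli matrices, and $\eta(z)$ is the entropy of the distribution $(\frac{1 + z}{2}, \frac{1 - z}{2})$.

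\subsection{A Noiseless Rotation}

Let $V_\theta = \exp(i(\theta_1 X + \theta_2 Y + \theta_3 Z)/2)$, where only the first $k \leq 3$ components are present. Let $\Theta$ be a small ball about the origin. The family is regular, and $I_\theta(\rho) = 2S(\rho)$. Thus $\cA_\theta(R)$ is the Bloch ball of radius $r$, where $2\eta(r) = R$. The environment is trivial, and at $\theta = 0$ the only slice is a ball of radius $r/2$. The eigenvalue in (\ref{eqn:fb}) at that point is
\[
\frac{\pi^2}{r^2}, \qquad \frac{4 j_0^2}{r^2}, \qquad \frac{4\pi^2}{r^2} \qquad \text{for } k = 1, 2, 3,
\]
where $j_0 \approx 2.405$ is the first zero of the Bessel function of order zero. At $R = 0$, where $r = 1$, these are the known constants for phase and $SU(2)$ estimation \cite{gdwb, gd2, hayashi06}.

\subsection{A Phase Shift with Bit Flips}

Let the channel apply $e^{i\theta Z/2}$ and then apply $X$ with probability $p \in (0, 1/2)$. Let $\Theta$ be an interval shorter than $2\pi$. Here $H_\theta = Z/2$, and $\cK_\theta$ is spanned by $\mathbf{1}$ and $e^{-i\theta Z/2} X e^{i\theta Z/2}$, so the family is regular.

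$I_\theta$ is concave and invariant under $\rho \mapsto Z\rho Z$. Hence it does not decrease when the Bloch vector is projected onto the $z$-axis. On that axis the state of the environment is constant, and
\[
I_\theta = \eta(z) + \eta((1 - 2p)z) - \eta(1 - 2p)
\]
for every $\theta$. Therefore $C = C_{\rm fb} = 2\log 2 - \eta(1 - 2p)$. For $0 \leq R < C$, let $z_R \in (0, 1]$ be the point at which $I_\theta = R$. Then (\ref{eqn:scalar}) gives $\Delta_\theta(R) = z_R$. One distribution on the axis is optimal for all $\theta$, so
\[
D(R) = D_{\rm fb}(R) = \frac{\pi^2}{z_R^2}, \qquad D(R) \sim \frac{\pi^2 \big(1 + (1 - 2p)^2\big)}{2(C - R)} \quad \text{as } R \to C .
\]
A scheme with separate training can spend only a fraction $1 - R/C$ of the block on the probe. Its distortion from that probe is $\pi^2 C^2/(C - R)^2$, which exceeds $D(R)$ by an unbounded factor near capacity.

\subsection{A Channel for Which Feedback Helps}

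Let the channel rotate the qubit through the angle $\theta$ about the axis $a = (1, 1, 1)/\sqrt{3}$. It then picks $X$ or $Y$ uniformly, tells the receiver which, and applies the chosen operator with probability $p \in (0, 1/2)$. Let $\theta$ be uniform on
\[
[0, \pi/3] \cup [2\pi/3, \pi] \cup [4\pi/3, 5\pi/3].
\]
The Kraus span is the rotated span of $\mathbf{1}, X, Y$, and the family is regular. We take $R = 0$.

For a Bloch vector $r$ we have $e = a \cdot r/2$. Fixing $\sigma$ confines $r$ to a line in the direction $n_\theta$ of the rotated $z$-axis, and $a \cdot n_\theta = 1/\sqrt{3}$. The longest slice comes from a diameter and has length $1/\sqrt{3}$.

For the one-way formula, note that $L_\theta$ is injective, so $d^\ast_\theta(f^2) = 12 \int |n_\theta \cdot \nabla f|^2$. The vectors $n_\theta$, $n_{\theta + 2\pi/3}$, $n_{\theta + 4\pi/3}$ are orthonormal. The average cost is therefore $4 \int |\nabla f|^2$. Since the unit ball has $\lambda_1 = \pi^2$,
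\[
D_{\rm fb}(0) = 3\pi^2, \qquad D(0) = 4\pi^2 .
\]
The asymptotic equivalence of parallel and adaptive strategies for the Fisher information \cite{kgad} thus fails for the mean-squared error under a fixed prior, even with one parameter.

\section{Further Issues}
\label{sec:issue}

\subsection{Necessity of the Generator Condition}

The converse used only the smoothness of $V_\theta$. If Definition \ref{defn:regular}(c) fails at $\theta$, then $\sigma$ determines some nonzero linear function of $e$, and every slice has empty interior. If this happens with positive prior probability, then $D(R) = D_{\rm fb}(R) = \infty$ for all $0 \leq R < C_{\rm fb}$. So condition (c), required almost everywhere, is necessary for estimating the whole state at the Heisenberg scale.

\subsection{Cases Not Covered}

Theorem \ref{thm:main} does not treat a state of which some components can be estimated at scale $1/n^2$ and others only at scale $1/n$. It also assumes free entanglement. Without shared entanglement or feedback, (\ref{eqn:oneway}) remains a lower bound, but we do not determine the optimum.

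\section{Conclusions}
\label{sec:conclusion}

For regular finite-dimensional quantum channels with a fixed unknown state and shared entanglement, we have determined the exact coefficient of the $1/n^2$ estimation error at every rate below capacity, with and without feedback. The joint problem again reduces to a constrained choice of input distribution. The distribution is now over density matrices, the rate restricts its support, and the estimation cost is a Fisher information conditioned on the environment. Limited entanglement, mixed scalings, and slowly drifting states remain open.

\begin{thebibliography}{99}

\bibitem{zvm} W. Zhang, S. Vedantam, and U. Mitra, ``A constrained channel coding approach to joint communication and channel estimation,'' arXiv:0801.1136, 2008; extended version, arXiv:1104.0547, 2011.

\bibitem{pereg} U. Pereg, ``Communication over quantum channels with parameter estimation,'' arXiv:2001.00836, 2020.

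\bibitem{wang} S.-Y. Wang, T. Erdo\u{g}an, U. Pereg, and M. R. Bloch, ``Joint quantum communication and sensing,'' in {\it Proc. IEEE Inf. Theory Workshop}, 2022.

\bibitem{joint26} ``Joint classical communication and quantum channel sensing,'' arXiv:2612.36380, 2026.

\bibitem{bsst} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' {\it IEEE Trans. Inf. Theory}, vol. 48, 2002.

\bibitem{bgw} M. Berta, H. Gharibyan, and M. Walter, ``Entanglement-assisted capacities of compound quantum channels,'' {\it IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{fi} A. Fujiwara and H. Imai, ``A fibre bundle over manifolds of quantum channels and its application to quantum statistics,'' {\it J. Phys. A}, vol. 41, 2008.

\bibitem{zj} S. Zhou and L. Jiang, ``Asymptotic theory of quantum channel estimation,'' {\it PRX Quantum}, vol. 2, 2021.

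\bibitem{kgad} S. Kurdzia{\l}ek, W. G\'orecki, F. Albarelli, and R. Demkowicz-Dobrza\'nski, ``Using adaptiveness and causal superpositions against noise in quantum metrology,'' {\it Phys. Rev. Lett.}, vol. 131, 2023.

\bibitem{gdwb} W. G\'orecki, R. Demkowicz-Dobrza\'nski, H. M. Wiseman, and D. W. Berry, ``$\pi$-corrected Heisenberg limit,'' {\it Phys. Rev. Lett.}, vol. 124, 2020.

\bibitem{gzjd} W. G\'orecki, S. Zhou, L. Jiang, and R. Demkowicz-Dobrza\'nski, ``Optimal probes and error-correction schemes in multi-parameter quantum metrology,'' {\it Quantum}, vol. 4, 2020.

\bibitem{gd1} W. G\'orecki and R. Demkowicz-Dobrza\'nski, ``Multiple-phase quantum interferometry: Real and apparent gains of measuring all the phases simultaneously,'' {\it Phys. Rev. Lett.}, vol. 128, 2022.

\bibitem{gd2} W. G\'orecki and R. Demkowicz-Dobrza\'nski, ``Multiparameter quantum metrology in the Heisenberg limit regime: Many-repetition scenario versus full optimization,'' {\it Phys. Rev. A}, vol. 106, 2022.

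\bibitem{hayashi06} M. Hayashi, ``Parallel treatment of estimation of SU(2) and phase estimation,'' {\it Phys. Lett. A}, vol. 354, 2006.

\bibitem{huber} P. J. Huber, {\it Robust Statistics}. Wiley, 1981, ch. 4.

\bibitem{cmw} T. Cooney, M. Mosonyi, and M. M. Wilde, ``Strong converse exponents for a quantum channel discrimination problem and quantum-feedback-assisted communication,'' {\it Commun. Math. Phys.}, vol. 344, 2016.

\bibitem{dfr} F. Dupuis, O. Fawzi, and R. Renner, ``Entropy accumulation,'' {\it Commun. Math. Phys.}, vol. 379, 2020.

\bibitem{beigi} S. Beigi, ``Sandwiched R\'enyi divergence satisfies data processing inequality,'' {\it J. Math. Phys.}, vol. 54, 2013.

\bibitem{kptz} K. Korzekwa, Z. Pucha{\l}a, M. Tomamichel, and K. \.{Z}yczkowski, ``Encoding classical information into quantum resources,'' {\it IEEE Trans. Inf. Theory}, vol. 68, 2022.

\bibitem{hayashi09} M. Hayashi, ``Universal coding for classical-quantum channel,'' {\it Commun. Math. Phys.}, vol. 289, 2009.

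\bibitem{kw} M. Keyl and R. F. Werner, ``Estimating the spectrum of a density operator,'' {\it Phys. Rev. A}, vol. 64, 2001.

\bibitem{cm} M. Christandl and G. Mitchison, ``The spectra of quantum states and the Kronecker coefficients of the symmetric group,'' {\it Commun. Math. Phys.}, vol. 261, 2006.

\bibitem{hn} M. Hayashi and H. Nagaoka, ``General formulas for capacity of classical-quantum channels,'' {\it IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{hm} R. L. Hudson and G. R. Moody, ``Locally normal symmetric states and an analogue of de Finetti's theorem,'' {\it Z. Wahrsch. Verw. Gebiete}, vol. 33, 1976.

\bibitem{winter} A. Winter, ``Coding theorem and strong converse for quantum channels,'' {\it IEEE Trans. Inf. Theory}, vol. 45, 1999.

\end{thebibliography}

\end{document}
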